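\documentclass[pre,showpacs]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{{\cal A}}\newcommand{\cB}{{\cal B}}\newcommand{\cC}{{\cal C}}
\newcommand{\cG}{{\cal G}}\newcommand{\cZ}{{\cal Z}}
\newcommand{\FF}{\mathbb{F}_2}\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}\newcommand{\om}{\omega}

\begin{document}

\title{Capacity or Cutoff Rate: Critical Noise Levels of Linear Codes with Asymptotically Equal Weight Enumerators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the weight enumerator can leave the critical noise level of a binary linear code undecided. At every rate we construct two code sequences with linear minimum distance whose numbers of codewords agree at every weight up to an exponentially small relative error. On the binary symmetric channel, all integer replica moments of their partition functions also have the same exponential growth rates. One sequence achieves capacity on every binary-input symmetric channel. The other fails under any decoder once the rate exceeds the cutoff rate by a prescribed, arbitrarily small margin. An inequality of Samorodnitsky shows that no larger discrepancy is possible. These codes have dense parity checks. For Gallager codes of fixed rate and large even row weight, we give a low density ensemble with exactly the same average weight enumerator and a strictly higher critical noise level.
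\end{abstract}
\pacs{89.70.+c, 75.10.Nr, 05.50.+q}
\maketitle

\section{Introduction}

Shannon's theorem~\cite{shannon} gives the highest noise level that codes of a given rate can withstand. A particular family of codes has its own critical noise level, which may be lower even under optimal decoding. In information theory (IT) this level is usually estimated from the {\em weight enumerator}, which counts the codewords of each weight. The bounds of Gallager~\cite{gallager} and Poltyrev~\cite{poltyrev}, the typical pairs bound~\cite{aji} and many of their refinements~\cite{sason} use no other property of the code.

Statistical physics (SP) computes instead the integer moments of a partition function and continues them to zero replicas. In this way van Mourik, Saad and Kabashima~\cite{MSK} evaluated the {\em magnetization enumerator}, which counts the vectors of each weight that explain the observed syndrome (see also~\cite{KNM,montanari}). Their critical noise levels for low density parity check (LDPC) codes exceed the IT estimates. For a Gallager code of rate $1/2$ they report $0.0998$ against $0.0915$. This raises a basic question. Could a better bound always extract the critical noise level from the weight enumerator, or is the information missing from it? If it is missing, how much is missing, and do the integer moments contain it?

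Some positive results are known. A code whose weights are distributed as in a random code achieves capacity~\cite{SF}. Samorodnitsky~\cite{samorodnitsky} bounded the weight enumerator of any code that performs well on the erasure channel, and H\c{a}z{\l}a, Samorodnitsky and Sberlo~\cite{HSS} deduced that such a code also performs well on other channels. Kougang-Yombi and H\c{a}z{\l}a~\cite{KH} developed this route further. The channel comparison of~\cite{HSS} is not optimal and has recently been sharpened~\cite{sharp}. On the SP side, the continuation from integer moments has long been known to be delicate~\cite{HP}. We know of no earlier result that identifies the limit of what either set of data implies about the critical noise level.

We show that, for codes with linear minimum distance, the largest possible uncertainty is exactly the gap between the capacity and the cutoff rate. At every rate there is a capacity achieving code sequence with a companion that works only up to about the cutoff rate. The two have the same number of words of each weight, up to an exponentially small relative error, and the same growth rates of all integer moments on the binary symmetric channel (BSC). At rate $1/2$ their critical noise levels are $0.110$ and about $0.045$. The matching bound is a short consequence of~\cite{samorodnitsky,HSS}; the new part is that it is attained. A smaller discrepancy occurs for the average weight enumerator of Gallager codes themselves, when the row weight is even and large.

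Section~\ref{sec:def} fixes the notation and states the main theorems. Section~\ref{sec:IT} proves the bound. Section~\ref{sec:pic} describes the two codes and their decoding performance. Their weight enumerators are compared in section~\ref{sec:W} and their moments in section~\ref{sec:SP}. Gallager codes are treated in section~\ref{sec:gal}, and the consequences for critical noise levels are collected in section~\ref{sec:res}.

\section{Linear codes and their enumerators}
\label{sec:def}

A code is a subspace $\cC\subset\FF^M$. It has $A_w(\cC)$ words of weight $w$, and its weight enumerator is $W_\cC(t)=\sum_wA_w(\cC)t^w$. We consider sequences of codes with $M\to\infty$. A sequence has {\em linear distance} if its non-zero words have weight at least $\delta M$, for some $\delta>0$ and all large $M$.

All channels $Q$ are memoryless, binary-input and output-symmetric. We write $I(Q)$ for the capacity in bits, and
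\begin{equation}
Z(Q)=\int\!\sqrt{Q(y|0)Q(y|1)}\,dy,\qquad R_0(Q)=1-\log_2(1+Z(Q))
\end{equation}
for the Bhattacharyya parameter and the cutoff rate. A sequence is {\em reliable} on $Q$ if its maximum likelihood block error probability tends to zero. Equivalently, when the zero word is sent, the probability that some other codeword is at least as likely tends to zero. The {\em critical noise level} $p_c$ is the supremum of the flip probabilities $p\le1/2$ for which the sequence is reliable on the BSC.

Given the noise vector $e$ of a BSC, the generating function of the magnetization enumerator, with the true noise included, is
\begin{equation}
\cZ_\cC(t)=\sum_{x\in\cC}t^{|x+e|},\qquad 0<t\le1 .
\end{equation}
This is the partition function of finite temperature decoding. Nishimori's condition is $t=t_0\equiv p/(1-p)$. The {\em replica moments} are the noise averages $\langle\cZ_\cC(t_1)\cdots\cZ_\cC(t_n)\rangle_p$ for a fixed code.

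\begin{theorem}\label{thm:main}
Let $0<R<1$, put $z=2^{1-R}-1$, and let $z<\zeta<\zeta'<1$. There are two sequences of codes $\cC^+$ and $\cC^-$, of length $M$, dimension $\lfloor RM\rfloor$ and linear distance, with the following properties.
\begin{itemize}
\item[(a)] For some $c>0$, all large $M$ and every $w$,
\[
|A_w(\cC^-)-A_w(\cC^+)|\le 2^{-cM}A_w(\cC^+).
\]
\item[(b)] For every $n\ge1$, every $p\in(0,1/2]$ and all $t_1,\dots,t_n\in(0,1]$,
\begin{equation}\label{mom}
\lim_{M\to\infty}\Big\langle\prod_{a=1}^n\cZ_{\cC^\pm}(t_a)\Big\rangle_p^{1/M}
=(1-p)\max_{\emptyset\ne J\subset\{0,\dots,n\}}\Big(1+\prod_{a\in J}t_a\Big)\prod_{a\notin J}\frac{1+t_a}{1+z}.
\end{equation}
This is also the value for a typical random linear code of rate $R$.
\item[(c)] $\cC^+$ is reliable on every channel with $I(Q)>R$.
\item[(d)] $\cC^-$ is reliable on every channel with $I(Q)>R$ and $Z(Q)<\zeta$. On every channel with $Z(Q)>\zeta'$, its block error probability tends to one under any decoder.
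\end{itemize}
\end{theorem}

The equality $Z(Q)=z$ means $R_0(Q)=R$. Taking $\zeta'$ close to $z$ therefore places the failure of $\cC^-$ as close as desired to the cutoff rate. One cannot go further.

\begin{theorem}\label{thm:conv}
Let $\cC$ be reliable on $Q$. Let $\cC'$ have linear distance and satisfy $W_{\cC'}(t)\le2^{o(M)}W_\cC(t)$ for each $t\in(0,1]$. Then $\cC'$ is reliable on every channel $Q'$ with $R_0(Q')>I(Q)$.
\end{theorem}

We will often use two consequences of the MacWilliams identity. For a code $\cA$ of length $L$ and $t\in[0,1]^L$, write $t^x=\prod_it_i^{x_i}$. Then
\[
\sum_{x\in e+\cA}t^x=\frac1{|\cA^\perp|}\sum_{u\in\cA^\perp}(-1)^{u\cdot e}\prod_i\big(1+(-1)^{u_i}t_i\big).
\]
All the products are non-negative, so no coset outweighs the code:
\begin{equation}\label{coset}
\sum_{x\in e+\cA}t^x\le\sum_{x\in\cA}t^x .
\end{equation}
The same formula shows that $W_\cA(t)/(1+t)^L$ is non-increasing on $[0,1]$. Since $W_\cA$ is non-decreasing,
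\begin{equation}\label{mono}
W_\cA(t)\le W_\cA(y)\left(\frac{1+t}{1+\min(t,y)}\right)^{L},\qquad 0<t,y\le1 .
\end{equation}

\section{The information theory approach}
\label{sec:IT}

The next lemma combines Samorodnitsky's inequality~\cite{samorodnitsky} with the extremality of the erasure channel~\cite{GNSW}. Both are known, and we include the short proof for completeness.

\begin{lemma}\label{lem:sam}
If $X$ is uniform on $\cC$ and $Y$ is the output of $Q$, then $\log_2W_\cC(2^{1-I(Q)}-1)\le H(X|Y)$.
\end{lemma}

\begin{proof}
Put $\epsilon=1-I(Q)$ and $z=2^\epsilon-1$. As a function of a single variable $t_i$, the sum $\sum_{x\in\cC}t^x$ equals $a+bt_i$, where $0\le b\le a$ by (\ref{coset}). Concavity gives $(1+r)^\epsilon\ge1+rz$ for $0\le r\le1$. Hence
\[
\log_2(a+bz)\le(1-\epsilon)\log_2a+\epsilon\log_2(a+b).
\]
Replace the values $t_i=z$, one at a time, by independent Bernoulli variables of mean $\epsilon$. This bounds $\log_2W_\cC(z)$ by the mean dimension of the subcode supported on a random set of density $\epsilon$. That mean is the conditional entropy of $X$ on the erasure channel of capacity $I(Q)$.

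The function $h\mapsto H_2(H_2^{-1}(h)*q)$ is convex~\cite{WZ}, where $H_2$ is the binary entropy and $*$ is binary convolution. So a BSC with flip probability $q$ conveys at most $(1-H_2(q))h$ bits about an input of entropy $h$. Since $Q$ is a mixture of such channels, it conveys at most $I(Q)h$ bits, which is exactly what the erasure channel conveys. Now replace the erasure channel by $Q$ in one position at a time, conditioning on the other outputs. The conditional entropy of $X$ never decreases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fano's inequality gives $H(X|Y)=o(M)$. Thus $W_{\cC'}(z)\le2^{o(M)}$ for $z=2^{1-I(Q)}-1$. The hypothesis on $Q'$ says that $Z(Q')<z$. By the union bound, the error probability of $\cC'$ is at most $(Z(Q')/z)^{\delta M}W_{\cC'}(z)$, which tends to zero.
\end{proof}

\section{Qualitative picture and construction}
\label{sec:pic}

Consider a direct sum $\cG$ of many random codes of rate close to $R$. A light word of $\cG$ can concentrate its weight in a few blocks. As a result $\cG$ has roughly $z^{-w}$ words of weight $w$, up to relative weight $z/(1+z)$. These words are harmless up to capacity, because typical noise is spread evenly over the blocks.

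Now take a random code of very high rate and repeat each bit many times. The resulting code $\cB$ can be given at most about $\zeta^{-w}$ words of weight $w$, which is far fewer. For $\cB$, however, the union bound is almost tight, and decoding fails just above $Z(Q)=\zeta$.

We put $\cG$ into both codes and $\cB$ into only one. At low weights the words of $\cG$ hide those of $\cB$. We then enlarge both codes at random to rate $R$, which hides the difference at the remaining weights.

\subsection{Random extensions}

For a code $\cA$ of length $L$ and $0<y<1$, a {\em $y$-extension} of $\cA$ is the code defined by $r=\lceil L\log_2(1+y)\rceil$ parity checks drawn independently and uniformly from $\cA^\perp$. It contains $\cA$. Vectors that are linearly independent modulo $\cA$ belong to it independently, each with probability $2^{-r}$, and
\[
\tfrac12(1+y)^{-L}\le2^{-r}\le(1+y)^{-L}.
\]
A $y$-extension of the zero code is an ordinary random linear code. It satisfies $\EE W(y)\le2$, and it has linear distance with high probability, that is, with probability tending to one.

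\begin{lemma}\label{lem:ext}
Suppose that the mean error probability of $\cA$ on $Q$ tends to zero and that $I(Q)>1-\log_2(1+y)$. Then the mean error probability of a $y$-extension of $\cA$ tends to zero.
\end{lemma}

\begin{proof}
Send the zero word and fix $\epsilon>0$. By the law of large numbers, with high probability its likelihood is at least $2^{L(I(Q)-\epsilon)}$ times the average likelihood over $\FF^L$. Then at most $2^{L(1-I(Q)+\epsilon)}$ vectors are at least as likely. With high probability none of them is a non-zero word of $\cA$. Each one outside $\cA$ belongs to the extension with probability $2^{-r}$. A union bound with small $\epsilon$ completes the proof.
\end{proof}

\subsection{The two codes}

Write $\om_t=t/(1+t)$, and let $D(\cdot\|\cdot)$ be the binary relative entropy in bits. We choose constants in the following order.
\begin{enumerate}
\item Take $\eta>0$ so small that
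\begin{equation}\label{eta}
z_1\equiv(1+z)(1+\eta)-1<\zeta,\qquad 1-\frac{z_1^2}{2}>\frac{1+\eta}{1+z}.
\end{equation}
This is possible because $(1-z^2/2)(1+z)>1$ for $0<z<1$.
\item Take $z_2\in(z_1,\zeta)$, then an integer $j_0$, then an integer $k$, such that
\begin{gather}
(z_2/z_1)^{j_0/4}\ge2,\qquad 1+z_1^{j_0/2}\le z_2/z_1,\label{j0}\\
2^{j_0}z_1^k\le\zeta^k,\qquad 3z_2^k\le\zeta^k,\qquad (\zeta')^ke^{-\sqrt{2k/\zeta'}}>2\zeta^k.\label{k}
\end{gather}
\item Take $s\in(0,z)$ with $2s/(1+s^2)>z$, and put $\kappa=D(\om_s\|\om_z)$. Take $y\in(z,\zeta)$ with $y/z\le2^{\kappa/4}$.
\item Take $\alpha>0$ so small that $(1-\alpha-\alpha_0)\om_y>\om_z$, where $\alpha_0=\alpha/\log_2(1+\eta)$.
\item Take a large integer $\ell$, to be specified in section~\ref{sec:W}.
\end{enumerate}

Divide the $M$ positions into $\ell$ blocks of length $N=\lfloor(1-\alpha-\alpha_0)M/\ell\rfloor$, one block of length $L=k\lfloor\alpha M/k\rfloor$, and $L_0\ge\alpha_0M$ spare positions. On the first $\ell$ blocks let $\cG=\cG_1\oplus\dots\oplus\cG_\ell$, where the $\cG_i$ are independent $y$-extensions of the zero code. Let $\cB_0$ be an independent $\zeta^k$-extension of the zero code of length $L/k$. On the block of length $L$ let $\cB$ be $\cB_0$ with every bit repeated $k$ times. Both $\cG$ and $\cB$ vanish outside their blocks. With $\one$ the all-ones vector, set
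\begin{equation}
\cA^+=\cG+\{0,\one\},\qquad\cA^-=\cG+\cB+\{0,\one\},
\end{equation}
and let $\cC^\pm$ be a $z$-extension of $\cA^\pm$.

We will show that each of countably many properties holds with high probability. A diagonal choice then gives deterministic codes that have each property for all large $M$.

With high probability $\cG$ and $\cB$ have linear distance, and Markov's inequality gives
\begin{equation}\label{base}
W_\cG(y)\le M,\qquad W_\cB(\zeta)\le M,\qquad\mbox{hence}\quad W_{\cA^\pm}(y)\le2M^2 ,
\end{equation}
where the last bound uses (\ref{coset}). By (\ref{mono}) at $t=1$, the dual of $\cA^\pm$ has dimension at least $M\log_2(1+y)-O(\log M)$. Since $y>z$, the $\lceil(1-R)M\rceil$ checks of $\cC^\pm$ are linearly independent with high probability. Thus $\dim\cC^\pm=\lfloor RM\rfloor$.

\subsection{Proof of parts (c) and (d)}

Let $I(Q)>R$. By Lemma~\ref{lem:ext} each $\cG_i$ is reliable. If $Z(Q)<\zeta$, then $\cB$ is reliable by (\ref{base}), its linear distance and the union bound. To decode $\cA^\pm$, read the coefficient of $\one$ from the spare positions and then decode the blocks separately. Lemma~\ref{lem:ext} now gives the asserted reliability of $\cC^\pm$ on $Q$.

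It suffices to impose this for countably many channels. Indeed, every channel can be degraded, with an arbitrarily small change of $I$ and $Z$, to a finite mixture of BSCs with rational parameters.

Now let $Z=Z(Q)>\zeta'$. Let $Q_k$ be the channel that sends one bit $k$ times through $Q$. Under the probability measure $\sqrt{Q(\cdot|0)Q(\cdot|1)}/Z$, the log-likelihood ratio $\Lambda$ is symmetric and $\EE\cosh(\Lambda/2)\le1/Z$. Hence $\EE\Lambda^2\le8/Z$. Using $H_2(q)\ge2\min(q,1-q)$ and then Jensen's inequality, we find
\[
1-I(Q_k)\ge\int\min\big(Q_k(\cdot|0),Q_k(\cdot|1)\big)
=Z^k\,\EE e^{-|\Lambda_1+\dots+\Lambda_k|/2}\ge Z^ke^{-\sqrt{2k/Z}} .
\]
This type of estimate is familiar from the stability condition of density evolution~\cite{RU}. By (\ref{k}) the right side exceeds $2\zeta^k>\log_2(1+\zeta^k)$. The rate of $\cB_0$ therefore exceeds $I(Q_k)$ by a fixed amount. By the strong converse to the coding theorem, the error probability of $\cB$ on $Q$ tends to one. A decoder for $\cC^-$ that is told the coset of $\cB$ containing the transmitted word must still decode $\cB$. This proves (c) and (d).

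\section{Comparing the weight enumerators}
\label{sec:W}

Here we prove (a) and linear distance. Both codes contain $\one$, so we may assume $w\le M/2$. Let $r=\lceil(1-R)M\rceil$ and
\[
\mu_w=2^{-r}\binom Mw,\qquad D_w=A_w(\cA^-)-A_w(\cA^+),\qquad N_w^\pm=A_w(\cC^\pm)-A_w(\cA^\pm).
\]
We condition on $\cG$ and $\cB$, which we assume to have linear distance and to satisfy (\ref{base}). The mean of $N^\pm_w$ is then $\mu_w-2^{-r}A_w(\cA^\pm)$.

\subsection{Low weights}

A word of $\cA^-\setminus\cA^+$ either lies in $\cG+\cB$ and has a non-zero component in $\cB$, or equals one on all spare positions. By (\ref{coset}) and (\ref{base}),
\[
\sum_wD_wy^w\le W_\cG(y)\big[W_\cB(y)-1+y^{L_0}W_\cB(y)\big]\le M^2\big[(y/\zeta)^{d(\cB)}+y^{\alpha_0M}\big],
\]
where $d(\cB)$ is the minimum distance of $\cB$. For $w\le\om_sM$, the Chernoff bound gives
\[
\mu_w\le z^{-w}2^{-\kappa M}\le y^{-w}2^{-3\kappa M/4}.
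\]
Apply Markov's inequality to $N_w^\pm$. We obtain a constant $c_1>0$, {\em independent of $\ell$}, such that with high probability
\begin{equation}\label{small}
D_w\le y^{-w}2^{-c_1M}\quad\mbox{for all }w,\qquad N_w^\pm\le y^{-w}2^{-c_1M}\quad\mbox{for }w\le\om_sM .
\end{equation}
These integers vanish when $w/M$ is below a positive constant. All codewords of such weight lie in $\cA^+$, so both codes have linear distance.

\begin{lemma}\label{lem:mask}
If $\ell$ is large enough, then with high probability the following holds for all $w\le\om_y\ell N$. Every integer $\nu$ with $0\le\nu\le y^{-w}2^{-c_1M}$ satisfies $\nu\le2^{-c_1M/2}A_w(\cG)$.
\end{lemma}

\begin{proof}
The mean of $A_j(\cG_i)$ is at least $y^{-j}2^{-ND(j/N\|\om_y)}/(2N+2)$. This is exponentially large for $j/N$ in a neighbourhood of $\om_y$. The variance is at most the mean. So with high probability all these counts, in all blocks, are at least half their means.

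Let $i_0N\le w\le\om_y\ell N$. Split $w$ into $i=\lceil w/(\om_yN)\rceil$ nearly equal parts, and note that $i_0\le i\le\ell$. Each part $j$ satisfies $|j/N-\om_y|\le1/i+1/N$. For suitable constants $i_0$ and $a$ depending only on $y$, the ratio $j/N$ lies in the above neighbourhood and $D(j/N\|\om_y)\le a/i^2$. Placing the parts in different blocks gives
\[
A_w(\cG)\ge y^{-w}2^{-aN}(4N+4)^{-\ell}.
\]
Recall that $N\le M/\ell$. Choose $\ell$ with $a/\ell<c_1/2$ and $i_0\log_2(1/y)/\ell<c_1$. The first condition proves the claim for $w\ge i_0N$. The second forces $\nu=0$ for $w<i_0N$.
\end{proof}

Since $\om_sM<\om_y\ell N$ for large $M$, Lemma~\ref{lem:mask} and (\ref{small}) prove (a) for $w\le\om_sM$.

\subsection{Higher weights}

Let $\om_sM\le w\le M/2$. Put $t=w/(M-w)\in[s,1]$, so that $t^{-w}(1+t)^M\le(M+1)\binom Mw$. Put also $u=2t/(1+t^2)$.

Vectors in different non-zero cosets of $\cA^\pm$ enter $\cC^\pm$ pairwise independently. So the variance of $N_w^\pm$ is at most $2^{-r}$ times the number of ordered pairs of vectors of weight $w$ that lie in a common coset. That number is at most
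\[
t^{-2w}\sum_{v\in\cA^\pm}\sum_{x\in\FF^M}t^{|x|+|x+v|}=t^{-2w}(1+t^2)^MW_{\cA^\pm}(u).
\]
Using (\ref{mono}), (\ref{base}) and $(1+t^2)(1+u)=(1+t)^2$, we obtain
\[
\frac{{\rm Var}\,N_w^\pm}{\mu_w^2}\le M^{O(1)}\left(\frac{1+z}{1+\min(u,y)}\right)^M .
\]
This is exponentially small, uniformly in $w$, because $u\ge2s/(1+s^2)>z$ and $y>z$. By Chebyshev's inequality there is $c_2>0$ such that, with high probability,
\begin{equation}\label{conc}
\big|A_w(\cC^\pm)-(1-2^{-r})A_w(\cA^\pm)-\mu_w\big|\le2^{-c_2M}\mu_w
\end{equation}
throughout this range. In particular $A_w(\cC^+)\ge\mu_w/2$.

It remains to show that $D_w$ is an exponentially small fraction of $A_w(\cC^+)$. For $w\le\om_y\ell N$ this follows from (\ref{small}) and Lemma~\ref{lem:mask}. For larger $w$, the choice of $\alpha$ ensures that $t$ exceeds $z$ by a fixed amount. Then (\ref{mono}) and (\ref{base}) give
\[
\frac{D_w}{\mu_w}\le\frac{t^{-w}W_{\cA^-}(t)}{\mu_w}\le M^{O(1)}\left(\frac{1+z}{1+\min(t,y)}\right)^M ,
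\]
which is exponentially small. Together with (\ref{conc}) this proves (a).

\section{The statistical physics approach}
\label{sec:SP}

We now prove (b). The main difficulty is that the constants of the construction must not depend on the number of replicas.

Fix $n$ and $t=(t_0,\dots,t_n)$. A binary array with rows $e_0,\dots,e_n$ is given the weight $\prod_at_a^{|e_a|}$. In this section $V$ denotes a subspace of $\FF^{n+1}$ that contains $V_0=\{0,\one\}$. Define
\[
W_V=\sum_{u\in V}t^u,\qquad S(V)=\frac{W_V}{(1+z)^{\dim V-1}},\qquad S^*=\max_VS(V).
\]
For a code $\cA$ of length $L'$, call an array {\em $(\cA,V)$-admissible} if $\sum_a\lambda_ae_a\in\cA$ for all $\lambda\in V^\perp$. Let $\Psi_\cA(V)$ be the total weight of the admissible arrays, divided by $(1+z)^{L'(\dim V-1)}$. This quantity is multiplicative over direct sums, and it equals $S(V)^{L'}$ for the zero code. Moreover
\begin{equation}\label{psi}
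\Big\langle\prod_{a=1}^n\cZ_\cC(t_a)\Big\rangle_p=(1-p)^M\Psi_\cC(V_0).
\end{equation}

\subsection{The dominant subspaces}

For non-empty $J\subset\{0,\dots,n\}$, let $V_J$ consist of the vectors that are constant on $J$. The quantity maximized in (\ref{mom}) is $S(V_J)$. For given $V$ put $f(v)=\sum_{u\in v+V}t^u/W_V$.

\begin{lemma}\label{lem:dom}
If $S(V)>S^*/(1+\eta)$, then $f(v)\le z_1$ for all $v\notin V$, and $V=V_J$ for some $J$.
\end{lemma}

\begin{proof}
Adjoining $v$ to $V$ multiplies $S$ by $(1+f(v))/(1+z)$. This factor is less than $1+\eta$, which is the first assertion.

Let $P(u)=t^u/W_V$ on $V$. Passing to a hyperplane $V'$ of $V$ that contains $\one$ multiplies $S$ by $(1+z)P(V')$. Hence
\begin{equation}\label{hyp}
P(V')<(1+\eta)/(1+z).
\end{equation}
Let $J$ be the set of indices $a$ whose unit vector $\delta_a$ is not in $V$. If $J$ is empty, then $V=V_{\{0\}}$. For $a\in J$ put $\pi_a=P(u_a=1)$, which is at most $1/2$ by (\ref{coset}). Then
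\[
z_1\ge f(\delta_a)=t_a(1-\pi_a)+\pi_a/t_a\ge2\sqrt{\pi_a(1-\pi_a)},
\]
and so $1-2\pi_a\ge\sqrt{1-z_1^2}$.

In coordinates on $V$, each $(-1)^{u_a}$ is a product of Ising spins, and $P$ is a Gibbs measure with non-negative couplings $-\frac12\ln t_a$. The second Griffiths inequality~\cite{KS} states that products of spins have non-negative covariance in such a measure. Thus, for $a,b\in J$,
\[
2P(u_a=u_b)-1\ge(1-2\pi_a)(1-2\pi_b)\ge1-z_1^2 .
\]
By (\ref{eta}) and (\ref{hyp}), the subspace $\{u\in V:u_a=u_b\}$ cannot be a hyperplane of $V$. It is therefore all of $V$, and $V\subset V_J$. Since $V$ contains $\one$ and every $\delta_a$ with $a\notin J$, equality holds.
\end{proof}

In particular $S^*$ is the maximum in (\ref{mom}).

\begin{lemma}\label{lem:B}
If $S(V)>S^*/(1+\eta)$, then $\EE\Psi_\cB(V)\le c_nS(V)^L$, where $c_n$ is the number of subspaces of $\FF^{n+1}$.
\end{lemma}

\begin{proof}
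Let $T=\FF^{n+1}/V$, and group the arrays by the classes of their columns in $T$. Then $\Psi_\cB(V)/S(V)^L$ is the sum of $\prod_if(x_i)^k$ over those $x\in T^{L/k}$ that every linear functional on $T$ maps into $\cB_0$. If the entries of $x$ span a subspace $U$, this event has probability at most $(1+\zeta^k)^{-(L/k)\dim U}$. It is therefore enough to show that
\begin{equation}\label{U}
\sum_{v\in U}f(v)^k\le(1+\zeta^k)^{d}
\end{equation}
for every subspace $U\subset T$ of dimension $d\ge1$.

By Lemma~\ref{lem:dom}, $V=V_J$. Put $j=|J|$. If $j<j_0$, the left side of (\ref{U}) is at most $1+2^{j_0}z_1^k$, and (\ref{k}) applies.

Let $j\ge j_0$. Identify $T$ with $\FF^J/\{0,\one\}$, so that $f(v)=(t^v+t^{v+\one})/(1+t^{\one})$. For $a\in J$ this gives $t_a\le f(\delta_a)\le z_1$. If the lighter representative of $v\ne0$ has weight $i$, then
\[
f(v)\le z_1^i(1+z_1^{j-2i})\le z_2^i .
\]
The last step uses the first condition in (\ref{j0}) when $i\ge j/4$, and the second otherwise. Put $\tau=z_2^k$. The preimage $\tilde U$ of $U$ in $\FF^J$ has dimension $d+1$. Counting weight on an information set only,
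\[
\sum_{v\in U}f(v)^k\le\sum_{u\in\tilde U}\tau^{|u|}\le(1+\tau)^{d+1}\le(1+3\tau)^d .
\]
By (\ref{k}) this proves (\ref{U}).
\end{proof}

\subsection{Proof of part (b)}

For the lower bound, consider the arrays whose columns all lie in $V$. They form a linear space of total weight $W_V^M$. Those that are $(\cC^\pm,V_0)$-admissible form a subspace of codimension at most $r(\dim V-1)$. By (\ref{coset}),
\begin{equation}\label{low}
\Psi_{\cC^\pm}(V_0)\ge2^{-n}(S^*)^M .
\end{equation}

For the upper bound, let $\cC$ be any $y'$-extension of a code $\cA$, with $y'\ge z$, defined by $r'$ checks. Given an array, define $V'\supset V$ by $V'^\perp=\{\lambda\in V^\perp:\sum_a\lambda_ae_a\in\cA\}$. The array is $(\cA,V')$-admissible, and it is $(\cC,V)$-admissible with probability $2^{-r'(\dim V'-\dim V)}$. Therefore
\begin{equation}\label{extpsi}
\EE\Psi_\cC(V)\le\sum_{V'\supset V}\Psi_\cA(V').
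\end{equation}
In particular $\EE\Psi_{\cG_i}(V)\le c_n(S^*)^N$. Adjoining $\one$ to a code multiplies $\Psi$ by at most $2^n$, by (\ref{coset}). Averaging over everything except $\cB$, we find
\begin{equation}\label{up}
\EE[\Psi_{\cC^-}(V_0)\,|\,\cB]\le2^nc_n^\ell(S^*)^{\ell N}\sum_VS(V)^{L_0}\Psi_\cB(V).
\end{equation}

Lemma~\ref{lem:B} bounds the mean of each term with $S(V)>S^*/(1+\eta)$ by $c_n(S^*)^{L_0+L}$. For the other terms, let $H$ be an information set of $V$. In a $(\cB,V)$-admissible array, the rows in $H$ confine each remaining row to a coset of $\cB$. By (\ref{coset}), the total weight of these arrays is at most
\[
\prod_{a\in H}(1+t_a)^L\prod_{a\notin H}W_\cB(t_a).
\]
On the event $W_\cB(\zeta)\le M$, inequality (\ref{mono}) with $z$ in place of $y$ now gives
\[
\Psi_\cB(V)\le M^{n}\Big[(1+z)\prod_a\max\Big(1,\frac{1+t_a}{1+z}\Big)\Big]^L\le M^n(2S^*)^L .
\]
The last step follows by evaluating $S$ on the span of $\one$ and the $\delta_a$ with $t_a>z$. The spare positions absorb the factor $2^L$, since $S(V)\le S^*/(1+\eta)$ and $(1+\eta)^{L_0}\ge2^L$.

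Thus the mean of $\Psi_{\cC^-}(V_0)$, restricted to that event, is $O(M^n)(S^*)^M$ uniformly in $t$. The same holds for $\cC^+$, with $\cB$ replaced by the zero code in (\ref{up}).

Finally, $\Psi_{\cC^\pm}(V_0)$ is a polynomial in $t$ with at most $(M+1)^{n+1}$ non-negative coefficients. Apply Markov's inequality to each coefficient. With high probability,
\[
\Psi_{\cC^\pm}(V_0)\le O(M^{2n+2})\,(S^*)^M\quad\mbox{for all $t$ simultaneously.}
\]
With (\ref{psi}) and (\ref{low}) this proves (\ref{mom}). For an ordinary random linear code, (\ref{low}) and (\ref{extpsi}) give the same limit. This completes the proof of Theorem~\ref{thm:main}.

\section{Gallager codes - an alternative ensemble}
\label{sec:gal}

The codes above have dense parity checks. We now show that the average weight enumerator of Gallager's ensemble also fails to determine the critical noise level. In this section entropies are in nats, and $h$ is the binary entropy.

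Let $K$ be even. Divide $3K$ bits into six groups of $K/2$ bits, with parities $a_1,\dots,a_6$. Consider two sets of three checks:
\begin{equation}
\begin{array}{llll}
\mbox{type 0:}\quad&a_1+a_2,\quad&a_3+a_4,\quad&a_5+a_6;\\
\mbox{type 1:}&a_1+a_2,&a_1+a_3,&a_1+a_4+a_5+a_6 .
\end{array}
\end{equation}
A {\em layer} consists of $M/(3K)$ disjoint copies of one set, with the $M$ positions permuted uniformly at random. A code is defined by $C$ independent layers, and its design rate is $R=1-C/K$. Type 0 is Gallager's original ensemble~\cite{gallager}. Type 1 is an LDPC ensemble with row weights $K$ and $2K$. Let $p_c^{(\sigma)}$ be the critical noise level for the ensemble-averaged block error probability of type $\sigma$.

\begin{theorem}\label{thm:gal}
The two ensembles have the same average number of codewords of each weight, for every $M$ divisible by $3K$. Fix a rational $R\in(0,1)$, and let $p_t<1/2$ be Shannon's limit, $h(p_t)=(1-R)\ln2$. Put $x=(1-2p_t)^K$. As $K\to\infty$ through even values for which $C=(1-R)K$ is an integer,
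\begin{equation}\label{exp}
p_c^{(\sigma)}=p_t-\frac{1-R}{h'(p_t)}\left(\frac{x^2}2-\sigma\frac{x^3}3\right)+O(K^2x^4),\qquad\sigma=0,1 .
\end{equation}
In particular $p_c^{(1)}>p_c^{(0)}$ for all sufficiently large such $K$.
\end{theorem}

The term in $x^2$ is the one in Gallager's upper bound~\cite{gallager}. The proof counts competing noise vectors, as in~\cite{MSK}, but avoids replicas by restricting to typical syndromes. Syndrome-dependent averages of this kind were studied in~\cite{wadayama}.

\begin{proof}
For either type, the three checks span a code with weight enumerator $(1+t^K)^3$. For $K=2$ this is a classical pair of inequivalent codes~\cite{HuP}. By the MacWilliams identity, a vector of weight $w$ satisfies a random layer with the same probability $q_w$ for both types. Both ensembles thus have $\EE A_w=\binom Mwq_w^C$.

{\em The local entropy.} Below, implied constants depend only on $R$. Let $|p-p_t|\le x^2/h'(p_t)$ and $\theta=1-2p$, so that $\theta^K=x(1+O(Kx^2))$. The syndrome of one copy has the law $P=(1+\phi)/8$, where $\phi=\sum_u\theta^{|u|}\chi_u$. Here $u$ runs over the seven non-zero sums of the checks, and $\chi_u$ is the corresponding character. The entropy of $P$ is
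\[
H_{\rm loc}=3\ln2-\tfrac12\overline{\phi^2}+\tfrac16\overline{\phi^3}+O(x^4)
=3\ln2-\tfrac32x^2+\sigma x^3+O(Kx^4),
\]
where the bar denotes the uniform average. The cubic term appears because the three words of weight $K$ sum to zero for type 1, but not for type 0. There are $(1-R)M/3$ copies in all. Put
\begin{equation}\label{Gamma}
\Gamma(p)=\frac{1-R}3H_{\rm loc}-h(p)
=h'(p_t)(p_t-p)-(1-R)\left(\frac{x^2}2-\sigma\frac{x^3}3\right)+O(Kx^4).
\end{equation}

{\em Failure.} By subadditivity, the entropy of the noise given the syndrome is at least $-M\Gamma(p)$. Fano's inequality excludes reliable decoding when $\Gamma(p)<0$. This is Gallager's argument.

{\em Success.} Gallager showed (\cite{gallager}, chapter 2 and appendix A) that for $C\ge3$ the sum $\sum_{1\le w\le\delta M}\EE A_w$ tends to zero whenever $\delta<\delta_{C,K}$, and that $\delta_{C,K}$ tends to the Gilbert--Varshamov distance as $K\to\infty$ at fixed rate. So there is $\om_0\in(0,p_t/2)$, independent of large $K$, such that with high probability a code of either type has no non-zero word of weight at most $\om_0M$.

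Call a vector typical if its weight is within $M^{2/3}$ of $pM$. The decoder outputs the typical vector with the observed syndrome, if it is unique. Put $b=M/(3K)$. With high probability the true noise $e$ is typical, and its syndrome $\mathbf{s}$ in each layer satisfies
\begin{equation}\label{typ}
P^{\otimes b}(\mathbf{s})\le\exp(-bH_{\rm loc}+M^{2/3}).
\end{equation}

Let $\tau_\om$ be the law of two Bernoulli($p$) bits that differ with probability $\om$, and let $i(\om)$ be their mutual information. Let $P_\om$ be the joint law of the two syndromes of one copy when the pairs of bits are independent with law $\tau_\om$. Define
\[
\Theta(\om)=\sum_{v\in\FF^3}P_\om(v,v)/P(v).
\]
Fix typical vectors $e,e'$ at distance greater than $\om_0M$. Their joint type is within $o(1)$ of $\tau_\om$ for some $\om\in[\om_0,2p]$. A random permutation of $(e,e')$ is a sequence of independent pairs conditioned on its type, an event of probability at least $(M+1)^{-4}$. Under (\ref{typ}) we have $1\le e^{-bH_{\rm loc}+o(M)}/P^{\otimes b}(\mathbf{s})$. So the probability that one layer gives $e$ and $e'$ the same syndrome, and that this syndrome satisfies (\ref{typ}), is at most
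\[
e^{o(M)}\big(e^{-H_{\rm loc}}\Theta(\om)\big)^b .
\]
The layers are independent, and given $e$ there are at most $e^{M(h(p)-i(\om))+o(M)}$ vectors $e'$ of that joint type. Decoding is therefore reliable if
\begin{equation}\label{crit}
\Gamma(p)>\max_{\om_0\le\om\le2p}\left[\frac{1-R}3\ln\Theta(\om)-i(\om)\right].
\end{equation}

At $\om^*=2p(1-p)$ the two bits are independent and $\Theta(\om^*)=1$. Pinsker's inequality gives $i(\om)\ge2(\om-\om^*)^2$. The Fourier coefficient of $P_\om$ at $(u,u')$ is
\[
\theta^{|u+u'|}(1-2\om)^{|u\cap u'|}=\theta^{|u|+|u'|}\left(\frac{1-2\om}{1-2\om^*}\right)^{|u\cap u'|}.
\]
It depends on $\om$ only if $u$ and $u'$ are both non-zero, and then $|u|,|u'|\ge K$. Also $P\ge1/16$ for large $K$.

For $|\om-\om^*|\le1/K$, the second expression gives $\Theta(\om)-1=O(Kx^2|\om-\om^*|)$. The bracket in (\ref{crit}) is then at most $O(K^2x^4)$. For the other values of $\om$, the first expression shows that $\Theta(\om)-1$ is exponentially small in $K$, because $\theta$ and $|1-2\om|$ are bounded away from one. Since $i(\om)\ge2/K^2$ there, the bracket is negative.

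Decoding thus fails if $\Gamma(p)<0$, and succeeds if $\Gamma(p)$ exceeds a constant times $K^2x^4$. Reliability is monotone in $p$, so (\ref{Gamma}) yields (\ref{exp}).
\end{proof}

\section{Critical noise level - results}
\label{sec:res}

For the BSC write $I(p)=1-H_2(p)$ and $R_0(p)=1-\log_2(1+2\sqrt{p(1-p)})$.

\begin{corollary}\label{cor}
Consider all pairs of code sequences with linear distance whose weight distributions agree in the sense of Theorem~\ref{thm:main}(a). The closure in $(0,1/2)^2$ of the set of their pairs of critical noise levels is
\begin{equation}\label{region}
\{(p_1,p_2):\ R_0(p_1)\le I(p_2),\ \ R_0(p_2)\le I(p_1)\}.
\end{equation}
The closure is unchanged if the weight distributions are only required to agree within a factor $2^{o(M)}$. It is also unchanged if, in addition to (a), all replica moments are required to have equal exponential growth rates.
\end{corollary}

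\begin{proof}
Suppose that the distributions agree within a factor $2^{o(M)}$ and that $R_0(p_2)>I(p_1)$. Choose $p<p_1$ and $p'>p_2$ with $R_0(p')>I(p)$. By Theorem~\ref{thm:conv} the second sequence is reliable at $p'$, a contradiction. The other inequality follows by symmetry.

Conversely, take a point of (\ref{region}) with $p_2\le p_1$, and put $R=I(p_1)$. Then $z\le2\sqrt{p_2(1-p_2)}$. Apply Theorem~\ref{thm:main} with $\zeta$ and $\zeta'$ just above the latter value. By (c) and Shannon's converse, $\cC^+$ has critical noise level $p_1$. By (d), that of $\cC^-$ is as close to $p_2$ as desired.
\end{proof}

Table~\ref{tab} shows the extreme pairs at the rates considered for Gallager codes in~\cite{MSK}. A bound that is valid for all sequences with linear distance, and that depends only on the exponential growth rates of the weight distribution and the replica moments, cannot certify a noise level for $\cC^+$ beyond that of $\cC^-$.

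\begin{table}[h]
\begin{tabular}{|l|c|c|c|c|}
\hline
Code rate & $1/2$ & $2/5$ & $1/3$ & $1/4$\\
\hline
$p_c$ of $\cC^+$ (Shannon's limit) & 0.110 & 0.146 & 0.174 & 0.215\\
\hline
Infimum of $p_c$ of $\cC^-$ (cutoff rate) & 0.045 & 0.072 & 0.095 & 0.134\\
\hline
\end{tabular}
\caption{Critical noise levels on the BSC for the pairs of Theorem~\ref{thm:main}. The last row is the limit $\zeta'\to z$. By Theorem~\ref{thm:conv} it cannot be lowered.}
\label{tab}
\end{table}

The annealed magnetization enumerator of~\cite{MSK} does not separate the two codes either. For any $p$, the mean number of competing noise vectors of given magnetization is a linear combination of the $A_w$ with non-negative coefficients. It therefore inherits the agreement in (a).

\section{Conclusions}

For binary linear codes with linear distance, the weight enumerator fixes the critical noise level up to the gap between capacity and cutoff rate, and in the worst case no more closely. The growth rates of all integer replica moments do not reduce this worst-case uncertainty. No rule for continuing those growth rates to zero replicas can give the correct critical noise level for every such code. This does not contradict the replica predictions for Gallager codes, which use the structure of the ensemble as well as the values of the moments.

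Two questions remain open. We do not know whether the full gap can occur between individual codes whose weight enumerators are exactly equal, nor whether it can be approached by codes with bounded check weight. Theorem~\ref{thm:gal} gives exact equality and bounded check weight for ensemble averages, but only a small gap.

\end{document}
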